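# A Covering Proof of a Necessary Condition for Learning from Positive Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Shvaytser's nonlearnability lemma for concept classes generated by permuting the variables of a formula. The proof chooses as few concepts as possible that together reject all vectors with a given number of ones. It needs no double counting, no probability estimates and no results from learning theory, and it gives the same error bound as the original proof. It also applies unchanged to classes that have no symmetry.

**Keywords.** Learning from positive examples, one-sided error, sample complexity, minimal covers

## 1. Introduction

A learner that sees only positive examples, and may never accept a negative one, has to be cautious. It must reject a vector as long as some concept that fits the training data rejects it. In the model of [Valiant, 1984], this caution can make a very simple class require an enormous number of examples.

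Several papers have studied when this happens. Disjunctions were shown to be nonlearnable from positive examples in [Kearns et al., 1987], and general characterizations were obtained in [Natarajan, 1987; Geréb-Graus, 1989; Kivinen, 1995]. A criterion that is especially easy to check was given in [Shvaytser, 1990]. Suppose that a formula rejects some of the vectors with $m$ ones, but only a superpolynomially small fraction of them. Then the class obtained by permuting its variables is nonlearnable.

In this paper we derive Shvaytser's criterion from one elementary fact: in a cover with no redundant set, every set contains a point that belongs to no other. We cover the vectors with $m$ ones by the negative examples of as few concepts as possible. Many concepts are needed, because each covers little. The points that are covered only once must then be learned one at a time.

Section 2 gives the definitions and discusses earlier work. Section 3 contains the whole proof. Section 4 recovers Shvaytser's applications.

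## 2. Preliminary definitions

A *concept* on $n$ variables is a map from $\{0,1\}^n$ to $\{\text{TRUE},\text{FALSE}\}$. It *accepts* the vectors mapped to TRUE, which are its positive examples, and *rejects* the others. A *concept class* $C_n$ is a set of concepts on $n$ variables.

DEFINITION. A family $\{C_n : n\ge 1\}$ is *learnable from positive-only examples* if some algorithm satisfies the following conditions for every $n$, every $\epsilon,\delta>0$, every target $c\in C_n$, and every distribution $D^+$ on the positive examples of $c$.

(a) It receives $n,\epsilon,\delta$ and a sample of $N$ vectors drawn independently from $D^+$, with $N$ at most polynomial in $n,1/\epsilon,1/\delta$.

(b) Its output $h$ rejects every vector that $c$ rejects.

(c) With probability at least $1-\delta$, the *error* $D^+\{v : h \text{ rejects } v\}$ is less than $\epsilon$.

The algorithm may be randomized, and $h$ may have any representation. Shvaytser's definition also bounds the time needed to find and to evaluate $h$. Omitting these bounds only strengthens a nonlearnability result.

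DEFINITION. $\mathrm{PERM}(c_n)$ is the class of all concepts $c_n(x_{\pi(1)},\dots,x_{\pi(n)})$, where $\pi$ ranges over the permutations of $\{1,\dots,n\}$. $\mathrm{NEG}(c_n,n,m)$ is the number of vectors with exactly $m$ ones that $c_n$ rejects.

### 2.1. Shvaytser's proof and the known characterizations

Nothing in this subsection is used in our proofs.

The only earlier proof of the general lemma known to us is the original one. It forms a bipartite graph between $\mathrm{PERM}(c_n)$ and the vectors with $m$ ones, with an edge for each rejection. It shows that all concepts have one degree $t$, and that all vectors have one degree $r$. It then counts across the graph and back. A sample eliminates at most $rN$ concepts, these carry at most $rtN$ edges, and each vector that the learner accepts uses up $r$ of those edges. The unknown $r$ cancels because the graph is regular on the side of the vectors.

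The general characterizations involve the closure of a class under intersection. A polynomial sample suffices exactly when this closure has polynomial Vapnik–Chervonenkis dimension. For recent accounts and attributions see [Ben-David et al., 2026; Hanneke et al., 2026]. To obtain the lemma in that way, one needs both the characterization and a further argument that the dimension is large.

The configuration that our proof produces is well known. It consists of concepts $f_i$ and vectors $v_j$ such that $f_i$ rejects $v_j$ exactly when $i=j$. Up to small variations, it appears in the splittable classes of [Kearns, 1990; Kearns & Li, 1993] and the star sets of [Hanneke & Yang, 2015; Hanneke, 2024]. Its use against positive-only learners is standard. The fact about minimal covers is folklore, and Hanneke and Yang use a similar minimality argument, on sets of examples, to obtain star sets. Our contribution is the observation that a minimal set of *concepts* leads directly from Shvaytser's hypothesis to this configuration.

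## 3. The nonlearnability lemma

THE NONLEARNABILITY LEMMA [Shvaytser, 1990]. For each $n\ge1$, let $c_n$ be a concept on $n$ variables, and let $0\le m_n\le n$ satisfy $\mathrm{NEG}(c_n,n,m_n)>0$. Suppose that for every $\alpha$,

$$\lim_{n\to\infty}\frac{n^{\alpha}\,\mathrm{NEG}(c_n,n,m_n)}{\binom{n}{m_n}}=0 .$$

Then $\{\mathrm{PERM}(c_n): n\ge1\}$ is not learnable from positive-only examples.

*Proof.* Let $W$ be the set of vectors with $m_n$ ones, $w=|W|$, and $t=\mathrm{NEG}(c_n,n,m_n)$. Take $n$ large enough that $t<w$. Permutations of the coordinates preserve $W$, so every concept in $\mathrm{PERM}(c_n)$ rejects exactly $t$ vectors of $W$. They can move any vector of $W$ to any other, and $t>0$, so every vector of $W$ is rejected by some concept in $\mathrm{PERM}(c_n)$.

Choose $f_1,\dots,f_k\in\mathrm{PERM}(c_n)$, as few as possible, so that every vector of $W$ is rejected by at least one of them. Then $k\ge w/t>1$. Since $f_i$ cannot be dropped, some $v_i\in W$ is rejected by $f_i$ and accepted by all the other $f_j$. In particular, the $v_i$ are distinct.

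Let the target be $f_k$, and let $D^+$ be uniform on $v_1,\dots,v_{k-1}$. If $v_i$ is missing from the sample, then the same sample could have been drawn with $f_i$ as the target, so (b) forces $h$ to reject $v_i$. Thus $h$ accepts at most $N$ of these $k-1$ vectors, and

$$\text{error}\;\ge\;1-\frac{N}{k-1}\;\ge\;1-\frac{Nt}{w-t}. \tag{1}$$

Fix $\epsilon=\delta=1/2$. By (a), $N$ is at most polynomial in $n$, so by hypothesis the right side tends to 1. This contradicts (c). ∎

*Example.* Let $c_4=x_1\vee x_2x_3$ and $m_4=2$, so that $w=6$ and $t=2$. A smallest cover has three concepts:

| $i$ | $f_i$ | vectors of $W$ rejected | $v_i$ |
|---|---|---|---|
| 1 | $x_1\vee x_3x_4$ | 0110, 0101 | 0110 |
| 2 | $x_2\vee x_1x_4$ | 1010, 0011 | 1010 |
| 3 | $x_3\vee x_2x_4$ | 1100, 1001 | 1100 |

The target $f_3$ accepts both $v_1$ and $v_2$. A learner that has seen only $v_1$ must still reject $v_2$, since the target might be $f_2$.

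The proof never asks how many concepts reject a given vector, and it uses permutations only to show that a cover exists. It therefore proves a more general statement.

COROLLARY. Let $C_n$ be any concept class, let $W$ be any set of $w$ vectors, and let $0<t<w$. Suppose that every vector of $W$ is rejected by a concept of $C_n$ that rejects at most $t$ vectors of $W$. Then there are a target and a distribution for which (1) holds for every algorithm that uses $N$ examples and satisfies (b).

*Proof.* In the argument above, choose $f_1,\dots,f_k$ among the concepts of $C_n$ that reject at most $t$ vectors of $W$. ∎

## 4. Nonlearnable classes

For completeness we derive the three theorems that Shvaytser obtains from the lemma. The choices of $m_n$ are the original ones. For the majority function we use the corollary instead, which avoids comparing the growth rates of two binomial coefficients and covers more cases.

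Since (1) holds for each $n$ separately, it is enough to show that $w/t$ grows faster than any polynomial along an infinite sequence of values of $n$. We use one fact repeatedly. If $j\to\infty$ and $n-j\to\infty$, then $\binom nj$ is superpolynomial, because for each fixed $a$ it is eventually at least $\binom na$.

THEOREM. Let $d=d(n)$ satisfy $d\to\infty$ and $n-d\to\infty$. For each of the following choices of $c_n$, the family $\{\mathrm{PERM}(c_n)\}$ is not learnable from positive-only examples.

1. $x_1\vee\dots\vee x_d$.
2. $x_1x_2\vee x_3x_4\vee\dots\vee x_{n-1}x_n$, for even $n$.
3. $x_1\vee\dots\vee x_d\vee(x_{d+1}\wedge\dots\wedge x_n)$.
4. $(x_1\vee\dots\vee x_d)\wedge(x_{d+1}\vee\dots\vee x_n)$.
5. $(x_1\wedge\dots\wedge x_d)\rightarrow(x_{d+1}\wedge\dots\wedge x_n)$.
6. The majority function, which is TRUE when $x_1+\dots+x_d>d/2$.

(In [Shvaytser, 1990], case 6 is stated for $d=\log n$ and for $d=\kappa n$ with $0<\kappa<1$.)

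*Proof.* In cases 1–5 we use the vectors with $m_n$ ones. In each row of the table, $t>0$ and $w/t$ is superpolynomial.

| Case | $m_n$ | Rejected vectors | $t$ | $w$ |
|---|---|---|---|---|
| 1 | $n-d$ | the zeros are $x_1,\dots,x_d$ | $1$ | $\binom nd$ |
| 2 | $n/2$ | each pair has exactly one zero | $2^{n/2}$ | $\binom n{n/2}\ge \frac{2^n}{n+1}$ |
| 3 | $n-d-1$ | the zeros are $x_1,\dots,x_d$ and one other variable | $n-d$ | $\binom n{d+1}$ |
| 4 | $\max(d,n-d)$ | the zeros fill a shortest clause | $1$ or $2$ | $\binom nd$ |
| 5 | $d$ | the ones are $x_1,\dots,x_d$ | $1$ | $\binom nd$ |

In case 6, put $a=\lfloor d/2\rfloor$ and $b=d-a$. Let $W$ consist of the vectors with $x_1=\dots=x_a=1$ and exactly $b$ zeros. Given $v\in W$, take the majority of $x_1,\dots,x_a$ and the $b$ variables that are zero in $v$. On $W$ this concept equals the disjunction of those $b$ variables, so it rejects $v$ alone. The corollary applies with $t=1$ and $w=\binom{n-a}{b}$. This is superpolynomial, because $n-a\ge n/2$, $b\to\infty$, and $n-a-b=n-d\to\infty$. ∎

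Next, encode a graph on $p$ vertices by $n=\binom p2$ variables, one for each possible edge.

THEOREM. Let $c_n$ accept the graphs in which some connected component has more than $p/2$ vertices. Then $\{\mathrm{PERM}(c_n)\}$ is not learnable from positive-only examples.

*Proof.* Let $p\ge4$ be even, and put $m=\frac p2\left(\frac p2-1\right)$. In a rejected graph every degree is at most $p/2-1$. If the graph has $m$ edges, all degrees equal this bound, so it consists of two disjoint cliques of size $p/2$. Such graphs exist and are rejected, so $0<t\le2^p$. Since $n\ge2m$, we have $w=\binom nm\ge(n/m)^m\ge2^m$. Hence $w/t\ge2^{m-p}$, which is superpolynomial in $n$. ∎

THEOREM. The threshold functions $\sum_i \lambda_ix_i>\theta$ are not learnable from positive-only examples.

*Proof.* Taking $\theta=0$ and $\lambda_i\in\{0,1\}$ gives every disjunction of variables. A learner for threshold functions would therefore learn the family in case 1 with $d=\lfloor n/2\rfloor$. ∎

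## 5. Concluding remarks

Nothing is lost quantitatively. The last expression in (1) is exactly the bound reached in the original proof, and it holds for every sample. We therefore also recover Shvaytser's stronger conclusion that, for a suitable target and distribution, the error tends to 1.

Our distribution depends on the cover, whereas the original proof uses the uniform distribution on the $w-t$ vectors of $W$ that $c_n$ accepts. The lemma does not specify a distribution, but that one can also be handled without the graph. For each $v\in W$, fix one concept of $\mathrm{PERM}(c_n)$ that rejects $v$. By (b), $h$ can accept $v$ only if the sample contains one of the $t$ vectors of $W$ that this concept rejects. This has probability at most $Nt/(w-t)$. Averaging over $v$ shows that the expected error is at least $1-Nt/(w-t)$.
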